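\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hS}{\widehat{\mathbf{S}}_n}

\title{\bf Sharp Sample Size Thresholds for Hub Detection in Spiked Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hub in a Gaussian graphical model is a variable whose weighted degree exceeds that of every non-hub by a large factor $\tau$. S\'anchez G\'omez, Mo, Zhao and Liu showed that a fixed number of hubs among $p$ variables can be recovered from $O(p^{3-2\beta})$ observations when $\tau=p^{\beta}$ and the precision matrix is well conditioned apart from a few comparable spikes. In this paper, we determine how far this bound can be improved under the same assumptions. For every $0<\beta<1$, the minimax sample size is $(\gamma^*+o(1))p$, and the optimal probability of recovery jumps from zero to one at this point. The constant $\gamma^*$ equals one for $\beta\le 1/2$. For $\beta>1/2$ it is smaller than one, and solves an explicit equation in elliptic integrals involving the condition number of the non-spiked spectrum. For a single hub with $\tau=bp$, the minimax sample size is sublinear in $p$. As $b$ decreases through explicit Chebyshev thresholds, it moves from $O(\log p)$ to $p^{1/2}$, $p^{2/3}$ and $p^{3/4}$, up to logarithmic factors. For smaller $b$ our upper and lower exponents can differ, but their distances from one are asymptotically equal as $b\to0$.
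\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian graphical model (GGM) records the conditional dependence among $p$ variables in the entries of their precision matrix. In gene expression studies and similar applications, the quantity of interest is often a short list of hubs, that is, variables that are much more strongly connected than the others. Such studies usually have fewer observations than variables. It is therefore important to know whether the hubs can be found when the graph itself cannot.

Earlier approaches to this problem include the screening of sample partial correlations \cite{hero}, and penalized likelihood estimators of the whole graph \cite{tan,mcg}; see \cite{bogdan} for a recent proposal. S\'anchez G\'omez, Mo, Zhao and Liu \cite{source} took a different route. They measured the degree of a variable by the squared norm of its column in the precision matrix, and observed that hubs produce spiked eigenvalues whose eigenvectors are large on the hubs. Their method of inverse principal components (IPC-HD) needs no sparsity. If the hub degrees exceed the others by a factor $\tau=p^\beta$ with $0<\beta\le1$, the spikes are comparable, and the non-spiked eigenvalues have condition number at most $K$, then IPC-HD succeeds with $n\ge Cp^{3-2\beta}$ observations \cite[Corollary 1]{source}. Their guarantees for $n<p$ require additional structure in the covariance matrix. We know of no published lower bound, and no better published upper bound, for this model.

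In this paper, we find the minimax sample size for the model of \cite{source}. There are three regimes.
\begin{itemize}
\item If $0<\beta\le1/2$, then $(1+o(1))p$ observations are necessary and sufficient.
\item If $1/2<\beta<1$, then $(\gamma^*+o(1))p$ observations are necessary and sufficient, for an explicit constant $\gamma^*=\gamma^*(\beta,K)\in(0,1)$.
\item If $\tau=bp$ and there is one hub, then $p^{1-\epsilon}$ observations suffice for some $\epsilon=\epsilon(b,K)>0$. The optimal exponent takes the values $0$, $1/2$, $2/3$ and $3/4$ on four consecutive explicit intervals of $b$. We also find the rate at which it tends to one as $b\to0$.
\end{itemize}
Thus the exponent $3-2\beta$ can be lowered to one for every $\beta<1$, and no method can lower it further. In this range, a stronger hub signal improves only the leading constant, and it does so only beyond $\tau=\sqrt p$.

Our upper bounds apply a polynomial filter to the covariance matrix and estimate the result without bias. This idea is taken from Kong and Valiant \cite{kv17,kv18}, and similar U-statistics occur in \cite{robins}. The work \cite{kv18} on explained variance is the closest to ours in technique. It gives upper and lower bounds of the form $p^{1-\epsilon}$ at constant accuracy. Its error bound for degree $D$ carries a factor $D^{O(D)}$, which is too large for the degrees of order $\log p$ needed here. Hong, Li and Pan \cite{hong} estimate the spectral measure of a well-conditioned covariance matrix in a given direction consistently when $p>n$. Hub detection requires an atom of such a measure to polynomially small error.

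Our lower bounds use the duality between polynomial approximation and moment matching \cite{lepski,cailow}. Complex analysis was brought to such dual problems in \cite{psw}, and the role of harmonic measure in extrapolation is classical \cite{trefethen}. Hiding a distribution by Gauss--Hermite quadrature is borrowed from \cite{dks}. The main technical step is a total variation bound with no loss in its exponential rate. It shows that the U-statistics used for the upper bound also control the lower bound, after the roles of variables and observations are exchanged.

Section \ref{sec:model} describes the model, and Section \ref{sec:method} the detection procedure. The main theorems are stated in Section \ref{sec:theory}. Section \ref{sec:hard} constructs the models behind the lower bounds, and Section \ref{sec:discussion} lists what remains open. All proofs are given in the Supplementary Materials at the end of the paper.

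\section{Gaussian Graphical Models with Hubs}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the total variation norm of a signed measure. For a polynomial $f$, let $\|f\|_R=\max_{|z|=R}|f(z)|$. The Chebyshev polynomial of degree $j$ is $T_j$. We put $(n)_q=n(n-1)\cdots(n-q+1)$, and $\sum^{\ne}$ denotes a sum over ordered tuples of distinct indices. Limits are taken as $p\to\infty$, and constants $C$ do not depend on $n$, $p$ or the precision matrix.

We observe independent vectors $\bm X^1,\dots,\bm X^n\sim N_p(\bm 0,\Sigma)$, with sample covariance $\hS=n^{-1}\sum_i\bm X^i(\bm X^i)^\top$. An unknown mean can be removed at the cost of one observation. The precision matrix $\Theta=\Sigma^{-1}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\bm v_i=(v_{i1},\dots,v_{ip})^\top$. The weighted degree of variable $k$ is $\alpha_k=\|\Theta_{\cdot k}\|^2$.

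\subsection{Hubs and the Minimax Sample Size}

Throughout, an integer $r\ge1$ and constants $c\ge1$ and $K>1$ are fixed.

\begin{assumption}\label{as:hub}
There is a set $\cH$ of $r$ hubs such that
\[
\max_{h\in\cH}\alpha_h\le c\min_{h\in\cH}\alpha_h,\qquad \min_{h\in\cH}\alpha_h\ge\tau\max_{k\notin\cH}\alpha_k .
\]
\end{assumption}

\begin{assumption}\label{as:eig}
For some $1\le s\le r$, we have $\lambda_1/\lambda_s\le c$ and $\lambda_{s+1}/\lambda_p\le K$.
\end{assumption}

These are the conditions of \cite[Assumptions 2 and 3]{source}. We give the condition number $K$ its own name because the answer depends on it. The other requirements made there hold automatically, as we note after Proposition \ref{prop:omega}.

\begin{definition}[Minimax Sample Size]
Let $\cM_p(\tau)$ be the set of $p\times p$ precision matrices that satisfy Assumptions \ref{as:hub} and \ref{as:eig}. Define
\[
\Pi_p(n,\tau)=\sup_{\widehat\cH}\ \inf_{\Theta\in\cM_p(\tau)}\Prob_\Theta(\widehat\cH=\cH),\qquad
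n_p^*(\tau)=\min\{n:\Pi_p(n,\tau)\ge1/2\},
\]
where the supremum is over all estimators based on $n$ observations.
\end{definition}

An estimator may use $r,c,K$ and $\tau$, but it knows neither $s$ nor the scale of $\Theta$. Since observations can be discarded, $\Pi_p(n,\tau)$ is nondecreasing in $n$.

\subsection{Hubs and Spectral Measures}\label{subsec:spectral}

The influence measure of \cite{source} is $\omega_k=\sum_{i\le s}v_{ik}^2$. We need the following version of their Theorem 1, with explicit constants.

\begin{prop}\label{prop:omega}
Let $\Theta\in\cM_p(\tau)$ with $\tau>K^2$. Then $\lambda_p/\lambda_s\le c\tau^{-1/2}$, and
\[
\min_{h\in\cH}\omega_h\ge\omega_*:=\frac{1-K^2/\tau}{1+(r-1)c+p/\tau},\qquad \max_{k\notin\cH}\omega_k\le\frac{c^2}{\tau}.
\]
Moreover, $\min_{h\in\cH}\omega_h\ge(\tau/K^2-1)(\lambda_{s+1}/\lambda_1)^2$.
\end{prop}

When $\tau\to\infty$, the first inequality shows that $s$ is the spike index of \cite{source}, and the last gives their influential signal condition. Their condition on the tail eigenvalues follows from $\lambda_{r+1}/\lambda_p\le K$. Hence our lower bounds hold within their model.

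To motivate what follows, put
\[
a=1-1/K,
\]
and attach to variable $k$ the probability measure with mass $v_{ik}^2$ at $1-\lambda_p/\lambda_i$. This measure has mass $\omega_k$ very close to $1$, and the rest of it lies in $[0,a]$. Its $q$-th moment is the $(k,k)$ entry of $(I-\Sigma/\|\Sigma\|)^q$. For $n<p$, we will see that this moment can be estimated with error about $p^{-1/2}(p/n)^{q/2}$. Hub detection thus amounts to finding an atom of size about $\tau/p$ at $1$ from noisy moments, in the presence of an unknown measure on $[0,a]$.

\section{Methodology}\label{sec:method}

When $n\ge(1+\epsilon)p$, it will be enough to select the $r$ columns of $\hS^{-1}$ with the largest norms. For $n<p$, we replace the projection on the spiked eigenvectors by a polynomial filter. Given a real polynomial $f(x)=\sum_{l=0}^Df_lx^l$ and a scale $\vartheta>0$, define
\begin{equation}\label{eq:F}
\widehat F(\vartheta)=\sum_{l=0}^D\frac{f_l}{(n)_l}\sum_{i_1,\dots,i_l}^{\ne}
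\Big(I-\frac{\bm X^{i_1}(\bm X^{i_1})^\top}{\vartheta}\Big)\cdots\Big(I-\frac{\bm X^{i_l}(\bm X^{i_l})^\top}{\vartheta}\Big).
\end{equation}
This is an unbiased estimator of $F(\vartheta)=f(I-\Sigma/\vartheta)$. We choose $f$ to be nonnegative on $[0,1]$, small on $[0,a]$, and equal to one at $1$. Then $F_{kk}(\vartheta)$ is close to $\omega_k$ when $\vartheta$ is close to $\|\Sigma\|$. A larger $\vartheta$ may create false hubs, but it does not lose true ones. Algorithm \ref{alg:filter} uses this fact to adapt to the unknown scale.

\begin{algorithm}[ht]
\KwIn{The data, the number of hubs $r$, a polynomial $f$, a threshold $\kappa$.}
Let $\vartheta$ be the smallest integer power of $1+p^{-1/2}$ that is at least $2\tr\hS$\;
\For{at most $p$ steps}{
Set $\widehat\cH=\{k:\widehat F_{kk}(\vartheta)\ge\kappa\}$\;
Stop if $|\widehat\cH|\le r$, and otherwise divide $\vartheta$ by $1+p^{-1/2}$\;
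}
\KwOut{The set $\widehat\cH$.}
\caption{Polynomial Filtering for Hub Detection}\label{alg:filter}
\end{algorithm}

The error of \eqref{eq:F} is governed by the size of $f$ on a circle of radius $\sqrt{p/n}$.

\begin{prop}\label{prop:error}
Let $p^{1/3}\le n<p$, $R\ge\sqrt{p/n}$, $D=O(\log p)$ and $\vartheta\ge\|\Sigma\|$. For large $p$ and each $k$, with probability at least $1-p^{-2}$,
\begin{equation}\label{eq:noise}
|\widehat F_{kk}(\vartheta)-F_{kk}(\vartheta)|\le\mathcal E:=C\Big(\frac{R}{R-1}\Big)^2\frac{D^2\log p}{\sqrt p}\,\|f\|_R ,
\end{equation}
where $C$ is an absolute constant.
\end{prop}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Sublinear Separation Rates}

For $0<\gamma<1$, define
\begin{equation}\label{eq:W}
W(\gamma)=\int_1^{1/\sqrt\gamma}\frac{dy}{\sqrt{y(y-a)(1-a\gamma y)}}\Bigg/\int_a^{1/\sqrt\gamma}\frac{dy}{\sqrt{y(y-a)(1-a\gamma y)}} .
\end{equation}
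This is a harmonic measure: it is the probability that a planar Brownian motion started at $1$ hits $[0,a]$ before the circle $|z|=\gamma^{-1/2}$. The function $W$ is continuous and decreases strictly from $1$ to $0$ (Lemma \ref{lem:harmonic}). We set
\[
\gamma^*(\beta,K)=\begin{cases}1,&0<\beta\le1/2,\\ W^{-1}(2\beta-1),&1/2<\beta<1.\end{cases}
\]

\begin{thm}\label{thm:main}
Fix $0<\beta<1$ and $\gamma>0$, and let $\tau=p^\beta$.
\begin{enumerate}[label=(\Roman*)]
\item (Recovery) If $\gamma>\gamma^*(\beta,K)$ and $n\ge\gamma p$, then $\Pi_p(n,\tau)\to1$.
\item (Impossibility) If $\gamma<\gamma^*(\beta,K)$ and $n\le\gamma p$, then $\Pi_p(n,\tau)\to0$.
\end{enumerate}
In particular, $n_p^*(p^\beta)/p\to\gamma^*(\beta,K)$.
\end{thm}

Part (I) improves the sample size in \cite[Corollary 1]{source} by a factor of order $p^{2-2\beta}$. It is attained by inverting $\hS$ when $\gamma>1$, and by Algorithm \ref{alg:filter} when $\gamma^*<\gamma<1$. Part (II) shows that the constant cannot be improved, whatever the computational cost. The threshold does not depend on $r$ or $c$.

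For $\beta\le1/2$, the threshold does not depend on $K$ either. Even if the non-spiked eigenvalues are known to agree within one percent, $0.99p$ observations are not enough. For $\beta>1/2$, a bounded condition number does help. For example, if $K=9$ then $W(1/2)\approx0.54$, so the critical exponent for $n=p/2$ is $\beta\approx0.77$.

\subsection{Linear Separation Rates}

The constant $\gamma^*$ tends to zero as $\beta\to1$. We now consider $\tau=bp$ with $b>0$ fixed. This is the strongest separation treated in \cite{source}, where the sufficient sample size is of order $p$. Put
\[
\ell=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad
b_j=\frac{2}{T_j\big(\frac{K+1}{K-1}\big)-1}=\frac1{\sinh^2(j\ell/2)}\quad(j\ge1),
\]
so that $K-1=b_1>b_2>\cdots$. For $j\ge2$, let $\chi_j$ be the square of the largest zero of the probabilists' Hermite polynomial of degree $\max\{2,\lceil j/2\rceil\}$. Then $\chi_2=\chi_3=\chi_4=1$ and $\chi_5=\chi_6=3$. The zeros in degree $k$ are at most $2\sqrt{k-1}$, so $\chi_j\le2j$.

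\begin{thm}\label{thm:linear}
Fix $b>0$ and an integer $j\ge2$, and let $\tau=bp$.
\begin{enumerate}[label=(\Roman*)]
\item (Recovery) If $1/b+(r-1)c<1/b_j$, then there is a constant $C$ such that $\Pi_p(n,\tau)\to1$ for $n\ge Cp^{1-1/j}(\log p)^{2/j}$. If $1/b+(r-1)c<1/b_1$, then $n\ge C\log p$ suffices.
\item (Impossibility) If $rb\chi_j<b_{j-1}$ and $n=o(p^{1-1/j})$, then $\Pi_p(n,\tau)\to0$.
\end{enumerate}
\end{thm}

For a single hub, the two parts combine as follows.

\begin{cor}[One Hub]\label{cor:one}
Let $r=1$.
\begin{enumerate}[label=(\Roman*)]
\item If $b>b_1$, then $n_p^*(bp)=O(\log p)$.
\item If $j\ge2$ and $b_j<b<b_{j-1}/\chi_j$, then $n_p^*(bp)=p^{1-1/j+o(1)}$. For $j=2,3,4$, this covers the whole interval $(b_j,b_{j-1})$.
\item The lower and upper limits of $\log n_p^*(bp)/\log p$ as $p\to\infty$ both have the form $1-(\ell+o(1))/\log(1/b)$ as $b\to0$.
\end{enumerate}
\end{cor}

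Table \ref{tab:steps} shows the first four steps for $K=9$. An arbitrarily small change of $b$ across $K-1$ moves the sample size from logarithmic to order $\sqrt p$. Since $b_{j-1}/b_j\ge e^\ell$, the interval in Part (II) is nonempty for any given $j$ when $K$ is close enough to one. Hence every number $1-1/j$ occurs as an exact minimax exponent.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cccc}
$b=\tau/p$ & $(8,\infty)$ & $(\frac{16}9,8)$ & $(\frac{32}{49},\frac{16}9)$ & $(\frac{64}{225},\frac{32}{49})$\\ \hline
$n_p^*(\tau)$ & $O(\log p)$ & $p^{1/2+o(1)}$ & $p^{2/3+o(1)}$ & $p^{3/4+o(1)}$
\end{tabular}
\caption{The minimax sample size for one hub and $K=9$.}\label{tab:steps}
\end{table}

\section{Least Favorable Models}\label{sec:hard}

Both lower bounds come from one construction. There are $m$ candidate groups of $r$ variables, with $m$ fixed. One group is the hub set. The others are decoys, whose spectral measures have no atom near $1$ but have almost the same moments as those of the hubs.

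\subsection{Data Generating Process}\label{subsec:dgp}

Let $x_0=1-1/p$. We start from a signed measure $\sigma$ with nonzero weights $\sigma_0,\dots,\sigma_J$ at points $x_0,\dots,x_J$. We require
\begin{equation}\label{eq:admissible}
x_1,\dots,x_J\in[0,a],\quad J=O(\log p),\quad \omega:=\sigma_0>0,\quad \sum_i\sigma_i=0,\quad \limsup_p\|\sigma\|<2 .
\end{equation}
Its moments are $\sigma^{(q)}=\sum_i\sigma_ix_i^q$. Append the points $x_{J+1}=x_{J+2}=0$, with weights $\sigma_{J+1}=\sigma_{J+2}=0$. Put $t_i=1-x_i$ and $\delta=(2-\|\sigma\|)/4$. The negative and positive parts of $\sigma$ give two probability vectors
\[
\mu=(\sigma_0^-,\dots,\sigma_J^-,\delta,\delta),\qquad \mu'=(\sigma_0^+,\dots,\sigma_J^+,\delta,\delta),
\]
with $\mu'-\mu=\sigma$, $\mu_0=0$ and $\mu_0'=\omega$.

Next, let $\Lambda$ be a diagonal covariance matrix on $p$ latent coordinates. One coordinate, the \emph{spike}, has variance $t_0=1/p$. Each of $m$ \emph{blocks} has $J+2$ coordinates with variances $t_1,\dots,t_{J+2}$, and $r-1$ \emph{padding} coordinates with variance one. The other $N=p-O(\log p)$ coordinates are \emph{free} and have variance one.

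We define hypotheses $l=0,1,\dots,m$. Under hypothesis $0$, let $\bm u_k$ be the unit vector with entries $\sqrt{\mu_1},\dots,\sqrt{\mu_{J+2}}$ on block $k$, for $1\le k\le m$. Under hypothesis $l\ge1$, we change only $\bm u_l$, giving it the entry $\sqrt{\mu'_0}$ on the spike and $\sqrt{\mu_1'},\dots,\sqrt{\mu'_{J+2}}$ on block $l$. For each $k$, form the $p\times r$ matrix whose columns are $\bm u_k$ and the padding basis vectors of block $k$. Multiply it on the right by a fixed orthogonal matrix with first row $(r^{-1/2},\dots,r^{-1/2})$. Placed side by side, these give a $p\times mr$ matrix $U$ with orthonormal columns. Let $\cH_k$ index its $k$-th group of $r$ columns.

Finally, let $d=p-mr$, and complete $U$ to an orthogonal matrix $(U,U_\perp)$. For a $d\times d$ orthogonal matrix $H$, set
\[
O=(U,\,U_\perp H),\qquad \Theta=O^\top\Lambda^{-1}O .
\]
The $n\times p$ data matrix is $X=YO$, where $Y$ has independent $N_p(\bm0,\Lambda)$ rows.

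The matrix $\Theta$ has one eigenvalue $p$ and all others in $[1,K]$, so Assumption \ref{as:eig} holds with $s=1$. Under hypothesis $l\ge1$, the eigenvector $\bm v_1$ equals $\sqrt{\omega/r}$ on $\cH_l$ and zero on the other groups. On the last $d$ variables it equals $\sqrt{1-\omega}\,\bm w$, where $\bm w=H^\top\bm w_0$ for a fixed unit vector $\bm w_0$. Each variable in $\cH_l$ has degree $(\|\Lambda^{-1}\bm u_l\|^2+r-1)/r$, and $p^2v_{1k}^2\le\alpha_k\le p^2v_{1k}^2+K^2$ for all $k$. Hence $\Theta\in\cM_p(\tau)$ with hub set $\cH_l$ whenever
\begin{equation}\label{eq:member}
\frac{\omega/r}{(1-\omega)\|\bm w\|_\infty^2+K^2/p^2}\ge\tau .
\end{equation}

\subsection{Comparison of Hubs and Decoys}

Let $P_l$ be the law of $X$ under hypothesis $l$, when $H$ is Haar distributed and independent of $Y$. We write $\TV(P,P')=\sup_E|P(E)-P'(E)|$.

\begin{prop}\label{prop:tv}
Suppose that \eqref{eq:admissible} holds, $p^{1/3}\le n\le p$, and $Q\ge1$ is an integer with $Q=O(\log p)$. Then for large $p$ and $1\le l\le m$,
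\[
\TV(P_l,P_0)\le CQ\Big\{\sqrt p\sum_{q=1}^Q|\sigma^{(q)}|\Big(\frac nN\Big)^{q/2}+p^2\Big(\frac nN\Big)^{Q/2}\Big\}.
\]
\end{prop}

Proposition \ref{prop:tv} is the converse of Proposition \ref{prop:error}. In both, the scale of the $q$-th moment is essentially $p^{-1/2}(p/n)^{q/2}$. Since $q$ is as large as $\log p$, a loss of $C^q$ in either bound would change the constant in Theorem \ref{thm:main}.

For Haar distributed $H$, the quantity $\|\bm w\|_\infty^2$ is of order $(\log p)/p$. This is too large for \eqref{eq:member} when $\tau=bp$. The next result removes the logarithm.

\begin{prop}\label{prop:flat}
Fix $j\ge2$ and $\chi>\chi_j$. Suppose that \eqref{eq:admissible} holds, $n\ge p^{1/3}$ and $n=o(p^{1-1/j})$. For each $1\le l\le m$, there is a law for $H$ under which $\|\bm w\|_\infty^2\le(1+o(1))\chi/p$ almost surely, and the resulting law $\widetilde P_l$ of $X$ satisfies
\[
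\widetilde P_l(E)\le C\sqrt{P_l(E)}+o(1)
\]
uniformly over events $E$. The constant $C$ depends only on $j$ and $\chi$.
\end{prop}

\section{Discussion}\label{sec:discussion}

We have found the minimax sample size for hub detection in the model of \cite{source}, including its constant, for all separation rates $p^\beta$ with $0<\beta<1$. In this range, no method works with $o(p)$ observations. The structural assumptions behind the screened, masked and thresholded versions of IPC-HD therefore cannot simply be dropped from guarantees with $n=o(p)$. For a linear separation rate and one hub, a sublinear sample is enough without such assumptions.

Our results for $\tau=bp$ are not complete. For $j\ge5$, the factor $\chi_j$ leaves a gap in the location of the steps, and for $r\ge2$ the two conditions in Theorem \ref{thm:linear} do not match. There is also a computational question. For $1/2<\beta<1$, the filter has degree of order $\log p$, so evaluating \eqref{eq:F} directly takes quasi-polynomial time. A practical procedure that attains $\gamma^*$ would be useful.

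\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We use two standard results. First, the singular values of an $N\times d$ standard Gaussian matrix with $N\ge d$ lie in $[\sqrt N-\sqrt d-u,\sqrt N+\sqrt d+u]$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{ds}. Second, if $\bm g$ is uniform on the unit sphere of $\bbR^d$ and $\|\bm v\|\le1$, then $\Prob\{(\bm v^\top\bm g)^2>u\}\le2e^{-du/2}$.

\subsection{Proof of Proposition \ref{prop:omega}}

By scaling, take $\lambda_p=1$. From $\alpha_k=\sum_i\lambda_i^2v_{ik}^2$ we get
\[
1\le\alpha_k\le\lambda_1^2,\qquad \lambda_s^2\omega_k\le\alpha_k\le\lambda_1^2\omega_k+K^2 .
\]
For a hub $h$, we have $\lambda_1^2\ge\alpha_h\ge\tau$, so $\lambda_s\ge\sqrt\tau/c$. For a non-hub $k$, we have $\omega_k\le\alpha_k/\lambda_s^2\le\lambda_1^2/(\tau\lambda_s^2)\le c^2/\tau$. Next, $\lambda_1^2\omega_h\ge(1-K^2/\tau)\alpha_h$, while
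\[
\lambda_1^2\le\sum_k\alpha_k\le\alpha_h\{1+(r-1)c+p/\tau\}.
\]
This gives $\omega_h\ge\omega_*$. Finally, $\lambda_1^2\omega_h\ge\tau-K^2\ge(\tau/K^2-1)\lambda_{s+1}^2$. \qed

\subsection{Moments of Centered Products}

The following lemma is used with $(N,d)=(n,p)$ for the upper bounds, and with $d=n$ and $N$ close to $p$ for the lower bounds.

\begin{lemma}\label{lem:path}
Let $\bm z_1,\dots,\bm z_N$ be independent $N_d(\bm0,I)$ vectors, and $\Delta_i=\bm z_i\bm z_i^\top-I$. Let $\bm u,\bm v$ be complex vectors and $D_1,\dots,D_{q-1}$ complex matrices, all deterministic and of norm at most one. Put
\[
V=\frac1{(N)_q}\sum^{\ne}_{i_1,\dots,i_q}\bm u^\top\Delta_{i_1}D_1\Delta_{i_2}\cdots D_{q-1}\Delta_{i_q}\bm v .
\]
If $\nu,q\ge1$ are integers with $64(4\nu q)^{12}\le\min(N,d)$, then
\[
(\E|V|^{2\nu})^{1/(2\nu)}\le12\nu q\sqrt{d^{q-1}/N^q}.
\]
\end{lemma}

\begin{proof}
Expand $V^\nu\overline V^\nu$, and view each term as $2\nu$ rows. A row has $q$ \emph{vertices}, one for each factor $\Delta_i$. A vertex has two \emph{slots}, one for each copy of $\bm z_i$. Neighboring slots of consecutive vertices are joined by a \emph{link}, which carries a matrix $D_l$ or its conjugate. There are $M=4\nu q$ slots in all.

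By Wick's formula, the expectation is a sum over perfect matchings of the slots, in which matched slots carry the same index $i$. The centering of $\Delta_i$ removes all matchings that join the two slots of a vertex. As the indices in a row are distinct, matched slots always lie in different rows.

Fix such a matching. The matched pairs arrange the vertices into cycles, each with at least two vertices. The index is constant on a cycle, so each cycle contributes at most $N$ choices. The matched pairs also arrange the links into closed loops, each with at least two links, and open strands that terminate at the ends of rows. On summing over coordinates, a loop gives a trace of modulus at most $d$, and a strand gives a factor of modulus at most one.

Call a vertex \emph{regular} if its cycle has exactly two vertices, and a link \emph{regular} if it lies in a loop with exactly two links. Suppose that $e_1$ vertices and $e_2$ links are not regular, and let $e=e_1+e_2$. There are at most $(2\nu q-e_1)/2+e_1/3=\nu q-e_1/6$ cycles. Likewise, there are at most $\nu(q-1)-e_2/6$ loops. With $d_0=\min(N,d)$, the matching contributes at most
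\[
(N)_q^{-2\nu}\,N^{\nu q}d^{\nu(q-1)}d_0^{-e/6}.
\]

To count the matchings, read each row from left to right. Suppose that two consecutive slots form a regular vertex. Then the partner of the second is the remaining slot of the vertex containing the partner of the first. The same holds for a regular link. A matching is therefore determined by the positions of the $e$ irregular objects, the partner of the right slot of each of them, and the partner of the first slot of each row. This leaves at most $M^{2\nu+2e}$ matchings. Since $M^2d_0^{-1/6}\le1/2$ and $(N)_q\ge N^q/2$, summing over $e$ gives
\[
\E|V|^{2\nu}\le2(2M)^{2\nu}(d^{q-1}/N^q)^\nu.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:error}}

Let $\Gamma=\Sigma/\vartheta$ and $A=I-\Gamma$, so that the spectrum of $A$ lies in $[0,1]$. Write $\bm X^i=\Sigma^{1/2}\bm z_i$. The factors in \eqref{eq:F} are $A-\widetilde\Delta_i$, where $\widetilde\Delta_i=\Gamma^{1/2}\Delta_i\Gamma^{1/2}$. Expanding the products gives
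\[
\widehat F-F=\sum_{q=1}^D\frac{(-1)^q}{(n)_q}\sum^{\ne}_{i_1,\dots,i_q}\ \sum_{l_0,\dots,l_q\ge0}f_{q+l_0+\dots+l_q}\,A^{l_0}\widetilde\Delta_{i_1}A^{l_1}\cdots\widetilde\Delta_{i_q}A^{l_q},
\]
with $f_l=0$ for $l>D$. For $|z|=R>1$, let $G_z=(zI-A)^{-1}=\sum_lA^lz^{-l-1}$. By Cauchy's formula, the innermost sum equals
\[
\frac1{2\pi\ii}\oint_{|z|=R}f(z)\,G_z\widetilde\Delta_{i_1}G_z\cdots\widetilde\Delta_{i_q}G_z\,dz .
\]
We have $\|\Gamma^{1/2}G_z\|\le1/(R-1)$, and
\[
\|\Gamma^{1/2}G_z\Gamma^{1/2}\|\le\max_{0\le x\le1}\frac{1-x}{R-x}=\frac1R .
\]
Apply Minkowski's inequality and Lemma \ref{lem:path} with $\nu=\lceil\log p\rceil$. The $L^{2\nu}$ norm of $\widehat F_{kk}-F_{kk}$ is at most
\[
\frac{R\|f\|_R}{(R-1)^2}\sum_{q=1}^D\frac{12\nu q}{R^{q-1}}\sqrt{\frac{p^{q-1}}{n^q}}
\le12\nu D^2\Big(\frac R{R-1}\Big)^2\frac{\|f\|_R}{\sqrt p}.
\]
By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-2\nu}\le p^{-2}$. \qed

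\subsection{Harmonic Measure and Two Extremal Problems}

For $R>1$, let $\Omega_R=\{|z|<R\}\setminus[0,a]$. Let $h_R$ be the harmonic function on $\Omega_R$ with boundary values $1$ on $[0,a]$ and $0$ on $|z|=R$.

\begin{lemma}\label{lem:harmonic}
Let $0<\gamma<1$ and $R=\gamma^{-1/2}$.
\begin{enumerate}[label=(\alph*)]
\item We have $W(\gamma)=h_R(1)$. The function $W$ is continuous and strictly decreasing, with limits $1$ at $0$ and $0$ at $1$.
\item If $\varrho>1/(1-W(\gamma))$, then there is a real polynomial $P$ with $|P|\le1$ on $[0,a]$, $P(1)>1$ and $\|P\|_R\le P(1)^\varrho$.
\item Let $a<x_0\le1$, $\eta>0$ and $Q\ge1$. Put $h=h_R(x_0)$ and $\omega=4^{-h}\eta^{1-h}$. There is a signed measure $\varsigma$ on $[0,a]$, with at most $Q+2$ atoms and $\|\varsigma\|\le1/4$, such that
\[
\Big|\omega x_0^q-\int x^q\,d\varsigma\Big|\le\eta R^q\qquad(0\le q\le Q).
\]
\end{enumerate}
\end{lemma}

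\begin{proof}
(a) The Schwarz--Christoffel integral $\Phi(z)=\int_a^z\{y(y-a)(1-a\gamma y)\}^{-1/2}dy$ maps the upper half-plane onto a rectangle. The two vertical sides are the images of $[0,a]$, on which $\operatorname{Re}\Phi=0$, and of $[R^2/a,\infty]$. The reflection $z\mapsto R^2/\bar z$ exchanges these intervals, so it corresponds to reflection in the vertical midline of the rectangle. Hence $\operatorname{Re}\Phi=\Phi(R)$ on the upper half of $|z|=R$. On $(-R,0)$ and $(a,R)$, the normal derivative of $\operatorname{Re}\Phi$ vanishes. Thus the even extension of $1-\operatorname{Re}\Phi/\Phi(R)$ to $\Omega_R$ is $h_R$, and its value at $1$ is \eqref{eq:W}.

By the maximum principle, $h_R(1)$ increases strictly with $R$. Continuity is clear from \eqref{eq:W}. As $\gamma\to1$, the numerator tends to zero and the denominator does not. As $\gamma\to0$, both diverge and their difference stays bounded.

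(b) Choose $R'>R$ such that $h=h_{R'}(1)$ satisfies $\varrho(1-h)>1$. Let $\psi$ map $\Omega_{R'}$ conformally onto an annulus $1<|\zeta|<M$, with the slit corresponding to the unit circle and $\psi(1)>0$. Then $|\psi|=M^{1-h_{R'}}$, and $\psi(\bar z)=\overline{\psi(z)}$ by symmetry.

For an integer $L\ge1$, let $g=(\psi^L+\psi^{-L})/4$. The imaginary part of $g$ tends to zero on the whole real diameter, including the slit. By Schwarz reflection, $g$ is holomorphic in $|z|<R'$, with real Taylor coefficients. It satisfies
\[
|g|\le1/2\ \text{ on }[0,a],\qquad |g|\le M^L/2,\qquad g(1)\ge M^{L(1-h)}/4 .
\]
For large $L$, the three required inequalities hold strictly for $g$. They then hold for a Taylor polynomial of $g$ of high degree, by uniform convergence on $|z|\le R$.

(c) Let $f$ be a real polynomial of degree at most $Q$, and let $\|f\|_{[0,a]}$ be its maximum modulus on $[0,a]$. Since $\log|f|$ is subharmonic, $|f(x_0)|\le\|f\|_{[0,a]}^h\|f\|_R^{1-h}$. Therefore
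\[
\omega|f(x_0)|\le\tfrac14\|f\|_{[0,a]}+\eta\|f\|_R .
\]
Apply the Hahn--Banach theorem on the space of pairs of such polynomials, starting from the diagonal. This splits the functional $f\mapsto\omega f(x_0)$ as $L_1+L_2$, with $|L_1f|\le\frac14\|f\|_{[0,a]}$ and $|L_2f|\le\eta\|f\|_R$. The functional $4L_1$ lies in the convex hull of the signed evaluations $f\mapsto\pm f(x)$, $x\in[0,a]$. By Carath\'eodory's theorem, $Q+2$ of them suffice. This defines $\varsigma$, and the claim follows by taking $f(x)=x^q$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}(I) and Theorem \ref{thm:linear}(I)}

\begin{lemma}\label{lem:alg}
Let $n,R,D$ be as in Proposition \ref{prop:error}, let $\tau>K^2$, and suppose that $f\ge0$ on $[0,1]$. Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[1-c\tau^{-1/2},1]$, and let $f_{\rm b}$ be its maximum on $[0,a+p^{-1/2}]$. If
\begin{equation}\label{eq:gap}
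f_{\rm b}+f_+c^2/\tau+\mathcal E<\kappa\le f_-\omega_*-\mathcal E,
\end{equation}
then Algorithm \ref{alg:filter} returns $\cH$ with probability $1-o(1)$, uniformly over $\cM_p(\tau)$.
\end{lemma}

\begin{proof}
The variance of $\tr\hS$ is at most $2(\tr\Sigma)^2/n$. So with probability $1-o(1)$, the initial scale lies in $[\|\Sigma\|,6p\|\Sigma\|]$. This interval contains $O(\sqrt p\log p)$ points of the deterministic grid. By a union bound, \eqref{eq:noise} holds at all of them and for all $k$ with probability $1-o(1)$.

At each of these points, Proposition \ref{prop:omega} places the $s$ spiked eigenvalues of $I-\Sigma/\vartheta$ in $[1-c\tau^{-1/2},1]$. The other eigenvalues lie in $[0,1]$. Hence $F_{hh}\ge f_-\omega_*$ for $h\in\cH$, and $\widehat\cH\supseteq\cH$. If the algorithm stops at such a point, its output is correct.

At the smallest grid point $\vartheta\ge\|\Sigma\|$, the non-spiked eigenvalues lie in $[0,a+p^{-1/2}]$. There $F_{kk}\le f_{\rm b}+f_+c^2/\tau$ for $k\notin\cH$, so $\widehat\cH=\cH$. The algorithm stops at this point at the latest.
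\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(I) for $\beta>1/2$]
By monotonicity, we may assume $\gamma^*<\gamma<1$ and $n=\lceil\gamma p\rceil$. Let $R=\gamma^{-1/2}$. Since $W(\gamma)<2\beta-1$, we can choose $\varrho$ with
\[
\frac1{1-W(\gamma)}<\varrho<\frac1{2-2\beta}.
\]
Then $(1-\beta+\epsilon)(\varrho-1)\le\beta-\frac12-\epsilon$ for some $\epsilon>0$. Take $P$ from Lemma \ref{lem:harmonic}(b). Let $L$ be the least integer with $P(1)^{2L}\ge p^{1-\beta+\epsilon}$, and set $f=(P/P(1))^{2L}$.

As $P$ is fixed and $L=O(\log p)$, we have $f_\pm\to1$ and $f_{\rm b}=O(p^{\beta-1-\epsilon})$. Also $\|f\|_R\le P(1)^{2L(\varrho-1)}=O(p^{\beta-1/2-\epsilon})$, so $\mathcal E=O(p^{\beta-1-\epsilon}\log^3p)$. Finally, $\omega_*=(1+o(1))p^{\beta-1}$, and $1/\tau=o(p^{\beta-1})$ because $\beta>1/2$. Thus \eqref{eq:gap} holds with $\kappa=p^{\beta-1}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(I) for $\gamma>1$]
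This case covers $\beta\le1/2$. Write $\hS^{-1}=\Theta^{1/2}Z\Theta^{1/2}$, where $Z$ is the inverse of the sample covariance of standard Gaussian vectors. With probability $1-o(1)$, the eigenvalues of $Z$ lie in an interval $[c_1,c_2]\subset(0,\infty)$ that depends only on $\gamma$.

Let $\bm y_k$ be the $k$-th column of $\Theta^{1/2}$. By orthogonal invariance, $Z\bm y_k=A_k\bm y_k+B_k\|\bm y_k\|\bm g_k$, where $B_k\ge0$ and $\bm g_k$ is uniform on the unit sphere of $\bm y_k^\perp$. On the event above, $A_k\in[c_1,c_2]$ and $B_k\le c_2$. With probability $1-o(1)$, we also have $(\bm v_i^\top\bm g_k)^2\le8(\log p)/p$ for all $i,k$. Then
\[
\|(\hS^{-1})_{\cdot k}-A_k\Theta_{\cdot k}\|^2=B_k^2\,\Theta_{kk}\,\bm g_k^\top\Theta\bm g_k\le8c_2^2\,\Theta_{kk}\frac{\log p}p\tr\Theta .
\]
Let $\alpha_*=\min_{h\in\cH}\alpha_h$. Since $\Theta_{kk}\le\sqrt{\alpha_k}$, we have $\Theta_{kk}\le\sqrt{c\alpha_*}$ and $\tr\Theta\le\sqrt{\alpha_*}(r\sqrt c+p/\sqrt\tau)$. So the right side is $o(\alpha_*)$, uniformly in $k$. The hub columns of $\hS^{-1}$ have norm at least $(c_1-o(1))\sqrt{\alpha_*}$, and all other columns have norm $o(\sqrt{\alpha_*})$.
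\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(I)]
The hypothesis says that $\lim\omega_*>b_j/(1+b_j)$. Take $n=\lceil Cp^{1-1/j}(\log p)^{2/j}\rceil$, $R=\sqrt{p/n}$, and
\[
f(x)=\frac{1+T_j(2x/a-1)}{1+T_j(2/a-1)} .
\]
Then $f\ge0$ on $[0,1]$ and $f_\pm\to1$. Since $2/a-1=(K+1)/(K-1)$, we have $f_{\rm b}\to b_j/(1+b_j)$. Moreover $\|f\|_R=O(R^j)$, so $\mathcal E$ is at most a fixed multiple of $C^{-j/2}$ for large $p$. For large $C$, condition \eqref{eq:gap} holds with a constant $\kappa$.

For the last assertion, we have $\lim\omega_*>b_1/(1+b_1)=a$. Scale so that $\|\Sigma\|=1$. By Proposition \ref{prop:omega}, hubs have variance at most $1-\omega_*+o(1)$, and non-hubs have variance at least $1-a-o(1)$. These bounds are separated by a constant factor. By chi-square concentration, the $r$ smallest sample variances identify $\cH$ when $n\ge C\log p$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tv}}

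\emph{Step 1: reduction to a vector and a Gram matrix.}
We have $X=(YU,\,YU_\perp H)$. Given $Y$, the law of $YU_\perp H$ depends only on $YU_\perp U_\perp^\top Y^\top=YY^\top-(YU)(YU)^\top$. So $X$ is generated from $(YU,YY^\top)$ by a Markov kernel that is the same under all hypotheses.

Write the columns of $Y$ for the spike and the non-padding coordinates of block $l$ as $\sqrt{t_i}\,\bm z_i$, $0\le i\le J+2$. Write the free columns as $\bm\zeta_1,\dots,\bm\zeta_N$. The vectors $\bm z_i$ and $\bm\zeta_i$ are independent $N_n(\bm0,I)$. For $0\le\theta\le1$, let $\mu^\theta=\mu+\theta\sigma$ and
\[
\bm y_\theta=\sum_{i=0}^{J+2}\sqrt{\mu_i^\theta t_i}\,\bm z_i,\qquad
G=\sum_{i=0}^{J+2}t_i\bm z_i\bm z_i^\top+\sum_{i=1}^N\bm\zeta_i\bm\zeta_i^\top .
\]
The vector $Y\bm u_l$ is $\bm y_0$ under hypothesis $0$, and $\bm y_1$ under hypothesis $l$. The remaining columns of $Y$ are independent of these, and they enter $(YU,YY^\top)$ in the same way under both hypotheses. It is therefore enough to compare the laws of $(\bm y_0,G)$ and $(\bm y_1,G)$.

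\emph{Step 2: the characteristic function.}
For $\bm\xi\in\bbR^n$ and a real symmetric $n\times n$ matrix $\Xi$, put
\[
e_\theta=\exp\{\ii\bm\xi^\top\bm y_\theta+\tfrac\ii2\tr(\Xi G)\},\qquad \varphi_\theta=\E e_\theta,\qquad \Psi_t=(I-\ii t\Xi)^{-1},\qquad B=\Psi_1-I .
\]
By Gaussian integration, $\varphi_\theta$ equals $\exp\{-\frac12\sum_i\mu_i^\theta t_i\,\bm\xi^\top\Psi_{t_i}\bm\xi\}$ times a factor that does not depend on $\theta$. Hence
\[
\partial_\theta\varphi_\theta=-\frac{\varphi_\theta}2\sum_i\sigma_it_i\,\bm\xi^\top\Psi_{t_i}\bm\xi .
\]
With $x=1-t$, we have $\Psi_t^{-1}-t\Psi_1^{-1}=xI$. This gives the two identities
\[
t\Psi_t=\Psi_1-x\Psi_1\Psi_t,\qquad \Psi_t=\Psi_1-xB\Psi_t .
\]
We apply the first together with $\sum_i\sigma_i=0$, and then iterate the second $Q$ times. The result is
\begin{equation}\label{eq:deriv}
\partial_\theta\varphi_\theta=\frac{\varphi_\theta}2\Big\{\sum_{q=0}^{Q-1}(-1)^q\sigma^{(q+1)}\bm\xi^\top\Psi_1B^q\Psi_1\bm\xi
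+(-1)^Q\sum_{i=0}^J\sigma_ix_i^{Q+1}\bm\xi^\top\Psi_1B^Q\Psi_{t_i}\bm\xi\Big\}.
\end{equation}

\emph{Step 3: representation by a signed measure.}
The variable $e_\theta$ is a product of independent factors, one for each Gaussian vector. By Gaussian integration,
\[
\E[\bm z_ie_\theta]=\ii\varphi_\theta\sqrt{\mu_i^\theta t_i}\,\Psi_{t_i}\bm\xi,\qquad
\E[(\bm\zeta_i\bm\zeta_i^\top-I)e_\theta]=\varphi_\theta B,
\]
and the multipliers of $\varphi_\theta$ coming from distinct vectors multiply. Let $V_0=I$ and
\[
V_q=\frac1{(N)_q}\sum^{\ne}_{i_1,\dots,i_q}(\bm\zeta_{i_1}\bm\zeta_{i_1}^\top-I)\cdots(\bm\zeta_{i_q}\bm\zeta_{i_q}^\top-I).
\]
Recall that $\mu_i^\theta=\delta$ and $t_i=1$ for $i=J+1,J+2$. It follows that, for $i\ne J+1$,
\[
\E[\bm z_{J+1}^\top V_q\bm z_i\,e_\theta]=-\varphi_\theta\sqrt{\delta\mu_i^\theta t_i}\;\bm\xi^\top\Psi_1B^q\Psi_{t_i}\bm\xi .
\]
For $0<\theta<1$, all $\mu_i^\theta$ are positive. So \eqref{eq:deriv} says that $\partial_\theta\varphi_\theta=\E[S_\theta e_\theta]$, where
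\[
S_\theta=-\frac1{2\delta}\sum_{q=0}^{Q-1}(-1)^q\sigma^{(q+1)}\bm z_{J+1}^\top V_q\bm z_{J+2}
-\frac{(-1)^Q}2\sum_{i=0}^J\frac{\sigma_ix_i^{Q+1}}{\sqrt{\delta\mu_i^\theta t_i}}\,\bm z_{J+1}^\top V_Q\bm z_i .
\]
The variable $S_\theta$ does not depend on $(\bm\xi,\Xi)$, and Step 4 shows that $\int_0^1\E|S_\theta|\,d\theta$ is finite. A finite signed measure is determined by its Fourier transform. Therefore, for every Borel set $E$,
\[
\Prob\{(\bm y_1,G)\in E\}-\Prob\{(\bm y_0,G)\in E\}=\int_0^1\E\big[S_\theta\mathbf 1\{(\bm y_\theta,G)\in E\}\big]\,d\theta .
\]
Thus $\TV(P_l,P_0)\le\int_0^1\E|S_\theta|\,d\theta$.

\emph{Step 4: the size of $S_\theta$.}
Condition on the vectors $\bm z_i$, and apply Lemma \ref{lem:path} with $d=n$ and $\nu=1$. For $i\ne J+1$ and $1\le q\le Q$, we obtain
\[
\E|\bm z_{J+1}^\top V_q\bm z_i|\le12Q\,n\sqrt{n^{q-1}/N^q}=12Q\sqrt N\,(n/N)^{(q+1)/2}.
\]
This bound also holds for $q=0$, when the left side is at most $\sqrt n$. Since $\delta$ is bounded away from zero, the first sum in $S_\theta$ gives the first term in the proposition. For the second sum, we use $t_i\ge1/p$ and
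\[
\int_0^1\frac{|\sigma_i|}{\sqrt{\mu_i^\theta}}\,d\theta=2\big|\sqrt{\mu_i'}-\sqrt{\mu_i}\big|\le2 .
\]
Its contribution is at most $CQ(J+1)\sqrt{pn}\,(n/N)^{Q/2}\le CQp^2(n/N)^{Q/2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}(II)}

We may take $n=\lfloor\gamma p\rfloor$. Choose $\gamma<\gamma'<\gamma^*$, and let $R=(\gamma')^{-1/2}$. Then $W(\gamma')>2\beta-1$; for $\beta\le1/2$, this holds because $W>0$. Hence there is $\epsilon>0$ with
\[
(\tfrac12+\epsilon)(1-W(\gamma'))<1-\beta-\epsilon .
\]
Apply Lemma \ref{lem:harmonic}(c) with $x_0=1-1/p$, $\eta=p^{-1/2-\epsilon}$ and $Q=\lceil3\log p/\log R\rceil$. Since $h_R(x_0)\to W(\gamma')\in(0,1)$, we have $\omega\to0$, and $\omega\ge p^{\beta-1+\epsilon}$ for large $p$.

Let $\sigma$ be the sum of $-\varsigma$, an atom of weight $\omega$ at $x_0$, and an atom at $0$ that makes the total mass zero. The last atom has modulus at most $\eta$, and it does not affect moments of positive order. So \eqref{eq:admissible} holds, and $|\sigma^{(q)}|\le\eta R^q$ for $1\le q\le Q$. For large $p$ we have $n/N\le R^{-2}$, and Proposition \ref{prop:tv} gives
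\[
\TV(P_l,P_0)\le CQ(Qp^{-\epsilon}+p^{-1})\to0 .
\]
For any estimator, the events $\{\widehat\cH=\cH_l\}$ are disjoint. Hence
\begin{equation}\label{eq:average}
\frac1m\sum_{l=1}^mP_l(\widehat\cH=\cH_l)\le\frac1m+o(1).
\end{equation}
The vector $\bm w$ is uniform on the sphere, so $\|\bm w\|_\infty^2\le8(\log p)/p$ with probability $1-o(1)$. On this event, \eqref{eq:member} holds with $\tau=p^\beta$ for large $p$. It follows that $\Pi_p(n,\tau)\le1/m+o(1)$, and $m$ is arbitrary. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

\emph{Step 1: the law of $H$.}
Let $k=\max\{2,\lceil j/2\rceil\}$. Gauss--Hermite quadrature gives a law with $k$ atoms in $[-\sqrt{\chi_j},\sqrt{\chi_j}]$ that has the standard normal moments up to order $2k-1$. The map from its $k$ weights and $k$ nodes to the moments of orders $0,\dots,2k-1$ has an invertible Jacobian. Indeed, up to positive column factors, this Jacobian is a confluent Vandermonde matrix. We can therefore convolve with a narrow uniform law, and restore the moments by a small change of the weights and nodes. This produces a law on $[-\sqrt\chi,\sqrt\chi]$ with the same moments, and with a bounded density $\phi$ relative to $N(0,1)$.

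Let $\bm g\in\bbR^d$ have independent entries with this law. By Chebyshev's inequality, there is a constant $C_0$ such that the event $\mathcal A=\{|\,\|\bm g\|-\sqrt d\,|\le C_0\}$ has probability at least $1/2$. Let $\pi$ be the law of $\bm g/\|\bm g\|$ given $\mathcal A$. Its density $\mathcal D$ relative to the uniform law on the sphere is at most $2\|\phi\|_\infty^d$. We give $H$ the density $\mathcal D(H^\top\bm w_0)$ relative to Haar measure. Then $\bm w\sim\pi$, so $\|\bm w\|_\infty^2\le\chi/(\sqrt d-C_0)^2$.

\emph{Step 2: reduction to an inner product.}
We now work in the Haar model, and put $\rho=\E[\mathcal D(\bm w)\mid X,Y]$. Then $\widetilde P_l(E)=\E[\rho\,\mathbf 1\{X\in E\}]$. Let $t$ be the squared norm of the projection of $\bm w_0$ on the row space of $YU_\perp$. The range of $U_\perp$ contains the free coordinates, so with probability $1-o(1)$,
\[
t\le\frac{\|YU_\perp\bm w_0\|^2}{\lambda_{\min}(\sum_{i\le N}\bm\zeta_i\bm\zeta_i^\top)}\le\frac{2n}{N/2}.
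\]
By the Cauchy--Schwarz inequality, it suffices to prove that $\E[\rho^2\mid Y]\le C$ when $t\le4n/N$. In this case $t\to0$ and $dt^{2k}\to0$, because $2k\ge j$.

Given $Y$, observing $X$ is equivalent to observing $H^\top$ on this row space. Given $(X,Y)$, the vector $\bm w$ is therefore the sum of a fixed vector of squared norm $t$, and a uniform vector of squared norm $1-t$ in an orthogonal subspace of dimension $d-n$. Let $\bm w,\bm w'$ be two conditionally independent copies. Given only $Y$, their joint law is rotation invariant. Their inner product is distributed as $t+(1-t)Z$, where $Z$ is a coordinate of a uniform unit vector in $\bbR^{d-n}$.

A coordinate of a uniform unit vector in $\bbR^d$ has density $c_d(1-u^2)^{(d-3)/2}$, where $c_d\le\sqrt d$ increases with $d$. Hence the density of $(\bm w,\bm w')$ relative to two independent uniform vectors is $\mathcal L(u)$, where $u=\bm w^\top\bm w'$ and
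\[
\mathcal L(u)=\frac{c_{d-n}}{c_d(1-t)}\Big\{1-\Big(\frac{u-t}{1-t}\Big)^2\Big\}_+^{(d-n-3)/2}(1-u^2)^{-(d-3)/2}.
\]
Consequently $\E[\rho^2\mid Y]=\E_{\pi\otimes\pi}\mathcal L(u)$. We split this expectation into three ranges of $u$, using a small constant $\eta>0$ that depends only on $\phi$ and $k$.

\emph{Step 3: inner products away from zero.}
For large $p$, the range $|u|>1-\eta$ contributes at most
\[
\|\mathcal D\|_\infty^2\,\Prob(|Z|>1-2\eta)\le8\|\phi\|_\infty^{2d}\sqrt d\,(4\eta)^{(d-n-3)/2}.
\]
This tends to zero if $\eta$ is small. The expression in braces in $\mathcal L$ equals $(1-u)(1+u-2t)/(1-t)^2$. So for $\eta<|u|\le1-\eta$, we have $\mathcal L(u)\le(1-t)^{-d}(1-u^2)^{-n/2}=e^{o(d)}$. Under $\pi\otimes\pi$, this range has probability exponentially small in $d$, by Hoeffding's inequality for $\bm g^\top\bm g'$, where $\bm g'$ is an independent copy of $\bm g$. Its contribution also tends to zero.

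\emph{Step 4: small inner products.}
Let $I(u)=-\frac12\log(1-u^2)$. For $|u|\le\eta$, we have
\[
\mathcal L(u)\le2\exp\{dI(u)-d(u-t)^2/4\}.
\]
Let $\mathcal K_y(\bm g,\bm g')$ be the density of two standard Gaussian vectors with coordinatewise correlation $y$, relative to two independent ones. With $u=\bm g^\top\bm g'/(\|\bm g\|\|\bm g'\|)$, a direct computation gives
\[
\log\mathcal K_y=dI(y)+\|\bm g\|\|\bm g'\|\,I'(y)(u-y)-\frac{y^2(\|\bm g\|-\|\bm g'\|)^2}{2(1-y^2)} .
\]
Suppose that both vectors satisfy $\mathcal A$, $|u|\le\eta$ and $|y-u|\le d^{-1/2}$. Then $\|\bm g\|\|\bm g'\|=d+O(\sqrt d)$, and Taylor's theorem gives $\log\mathcal K_y=dI(u)+O(1)$. Also $(y-t)^2\le2(u-t)^2+2/d$. Averaging over these $y$, and then enlarging the range of integration, yields
\begin{equation}\label{eq:mehler}
\mathcal L(u)\le C\sqrt d\int_{-2\eta}^{2\eta}e^{-d(y-t)^2/8}\,\mathcal K_y(\bm g,\bm g')\,dy .
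\end{equation}
We take expectations, and remove the conditioning on $\mathcal A$ at the cost of a factor $4$. Let $\phi_i$ be the coefficients of $\phi$ in the orthonormal Hermite basis. By moment matching, $\phi_0=1$ and $\phi_1=\dots=\phi_{2k-1}=0$. Mehler's formula gives
\[
\E\,\mathcal K_y(\bm g,\bm g')=\Big(\sum_{i\ge0}\phi_i^2y^i\Big)^d\le\exp(\|\phi\|_\infty^2\,d\,y^{2k}).
\]
Since $2k\ge4$ and $|y-t|\le3\eta$, we have $y^{2k}\le4^k\{t^{2k}+9\eta^2(y-t)^2\}$. For small $\eta$, the last expectation is therefore at most $\exp\{o(1)+d(y-t)^2/16\}$. So the right side of \eqref{eq:mehler} has bounded expectation, with a bound that depends only on $\phi$. \qed

\subsection{Proofs of Theorem \ref{thm:linear}(II) and Corollary \ref{cor:one}}

\begin{proof}[Proof of Theorem \ref{thm:linear}(II)]
By monotonicity, we may assume $n\ge p^{1/3}$. Choose $\chi>\chi_j$ and $\omega\in(0,1)$ such that
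\[
rb\chi<\frac\omega{1-\omega}<b_{j-1}.
\]
Let $x_1,\dots,x_j$ be the points of $[0,a]$ at which $T_{j-1}(2x/a-1)=\pm1$, and let $L_1,\dots,L_j$ be their Lagrange basis polynomials. Put $\sigma_0=\omega$ and $\sigma_i=-\omega L_i(x_0)$. Interpolation is exact in degree less than $j$, so $\sigma^{(q)}=0$ for $0\le q<j$. As $x_0>a$, the sign of $L_i(x_0)$ is $T_{j-1}(2x_i/a-1)$. Hence
\[
\|\sigma\|=\omega\{1+T_{j-1}(2x_0/a-1)\}\le2\omega\,\frac{1+b_{j-1}}{b_{j-1}}<2 .
\]
So \eqref{eq:admissible} holds, and $|\sigma^{(q)}|\le2$ for all $q$. Proposition \ref{prop:tv} with $Q=6j$ gives
\[
\TV(P_l,P_0)\le C\{\sqrt p\,(n/N)^{j/2}+p^2(n/N)^{3j}\}\to0,
\]
and \eqref{eq:average} follows. Under the laws for $H$ in Proposition \ref{prop:flat}, condition \eqref{eq:member} holds almost surely with $\tau=bp$ for large $p$. By that proposition and Jensen's inequality, every estimator satisfies
\[
\frac1m\sum_{l=1}^m\widetilde P_l(\widehat\cH=\cH_l)\le\frac C{\sqrt m}+o(1).
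\]
Thus $\Pi_p(n,\tau)\le C/\sqrt m+o(1)$. The constant does not depend on $m$, which is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Parts (I) and (II) are Theorem \ref{thm:linear} with $r=1$. For Part (III), note that $\log(1/b_j)=j\ell+O(1)$ and $1\le\chi_j\le2j$. As $b\to0$, the smallest $j$ with $b_j<b$ and the largest $j$ with $b\chi_j<b_{j-1}$ are both $(1+o(1))\log(1/b)/\ell$. Apply the two parts of Theorem \ref{thm:linear} with these values of $j$.
\end{proof}

\end{document}
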